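# Beyond Simplex Random Features: the Least Error over All Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Reid et al. (2023) proved that Simplex Random Features (SimRFs) minimise the mean squared error (MSE) of positive random features under three restrictions: the number of features $m$ equals the dimension $d$, the norms of the random vectors are independent, and their directions are independent of the norms. We remove all three. For inputs in a fixed ball, and uniformly in $m$ and $d$, the least MSE over all couplings is $m^{-1}k^{-\Theta(k)}$, where $k=\log m/\log(d/\log m+\log\log m)$. For $d=O(\log m)$ we also find the sharp constant: the least MSE is
$$m^{-(2+o(1))\log\log m/\log\log\log m}.$$
Unbiased, equally weighted features with exactly Gaussian marginals can therefore converge faster than every power of $m$. In fixed dimension, SimRFs and all other geometrically-coupled mechanisms are confined to the rate $1/m$. At $m=d$, by contrast, SimRFs are optimal among all couplings up to a factor $1+O(1/d)$.

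## 1. Introduction

Random features replace a kernel by an inner product of finite random vectors, which makes kernel methods cheaper to run (Rahimi & Recht, 2007). For the Gaussian kernel $K(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$, the *positive random features* (PRFs) of Choromanski et al. (2021) are
$$\phi(x)=m^{-1/2}e^{-|x|^2}\big(e^{w_i\cdot x}\big)_{i=1}^m,\qquad \widehat K(x,y)=\phi(x)\cdot\phi(y).$$
The relative error depends on the inputs only through $v=x+y$:
$$\Delta(v):=\frac{\widehat K}{K}-1=\frac1m\sum_{i=1}^m f_v(w_i)-1,\qquad f_v(w):=e^{w\cdot v-|v|^2/2}.$$
The softmax kernel $e^{x\cdot y}$ has the same relative error. The estimator is unbiased whenever each $w_i$ has law $\gamma=\mathcal N(0,I_d)$, so the joint law can be chosen to reduce the error.

**Definition 1.1.** A *coupling* is a random tuple $(w_1,\dots,w_m)$ in which every $w_i$ has law $\gamma$. Following Reid et al. (2023), it is *geometrical* if the norms $|w_i|$ are independent. It is *weight-independent* if, in addition, the tuple of directions is independent of the tuple of norms. For a fixed radius $V>0$, the *risk* of a coupling is
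$$\mathcal R=\sup_{|v|\le V}\mathbb E\,\Delta(v)^2 .$$
We write $\mathcal R^*(m,d)$ for the infimum of $\mathcal R$ over all couplings.

The supremum expresses that one draw of features must serve all pairs of inputs. Independent sampling has risk $(e^{V^2}-1)/m$.

SimRFs point $d$ vectors towards the vertices of a randomly rotated regular simplex and give them independent $\chi_d$ norms. The main theorem of Reid et al. (2023) says that this is the best weight-independent coupling of $m=d$ vectors. For $m>d$ they use independent blocks. Their theorem leaves a wider question unanswered: *how small can the MSE be when both the coupling and the number of features are arbitrary?*

Our contributions are the following.

1. In Sec. 3.1 we determine the largest possible gain over independent sampling for all $m$ and $d$, up to a constant in the exponent. For $d=O(\log m)$ we determine that constant as well.
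2. In Sec. 3.2 we compare this optimum with the classes studied by Reid et al. Their restrictions cost little at $m=d$, but they cost more than any power of $m$ as $m\to\infty$.
3. In Sec. 4 we give the underlying non-asymptotic bounds. The central one says that Gaussian vectors can be coupled so that, with very high probability, their empirical moments up to a given degree are exact.

The longer proofs are in Appendix A.

## 2. Related Work

Orthogonal features (Yu et al., 2016) and SimRFs couple directions. Reid et al. (2023) also introduced SimRFs+, a weight-dependent geometrical coupling that is optimal in its class as $v\to0$. Rowland et al. (2018) and Reid et al. (2024) cast the choice of coupling as multi-marginal optimal transport. The latter paper solves the case $m=2$, for orthogonal and for unconstrained directions, and leaves the multi-marginal problem open. We estimate the optimal value of its worst-case version.

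Quasi-Monte Carlo features go back to Yang et al. (2014). The fastest rate we know for features with Gaussian marginals is $O((\log m)^d/m^2)$, proved for scrambled nets and Fourier features by Huang & Huang (2025, Theorem 2.9). Quadrature features (Dao et al., 2017; Munkhoeva et al., 2018) exploit polynomial exactness, as we do. They use unequal weights or non-Gaussian nodes, so they are not couplings.

Equal-weight exact rules, or designs, exist very generally (Kane, 2015), but such existence results do not prescribe the law of the nodes. We borrow the use of a local limit theorem from Peled (2010), who proved a non-quantitative one on the cube, and from Kuperberg et al. (2017). Prescribing marginals while fixing a sum is the problem of complete mixability (Wang & Wang, 2011). We need an approximate vector version of it.

Our second construction adapts repeated halving (Dwivedi & Mackey, 2024; Bansal & Jiang, 2025), using the augmented vectors of Harshaw et al. (2024). Our lower bounds adapt the positivity argument of Welch (1974) and Bernstein's extreme-node argument for equal-weight quadrature (see Peled, 2010).

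## 3. Optimal Couplings

Throughout, $V>0$ is fixed. The constants $C_V$ and the terms $O(\cdot)$ and $o(\cdot)$ may depend on it. For $m\ge16$ put
$$L=\log m,\qquad \lambda=\log\Big(\frac dL+\log L\Big),\qquad k=\frac L\lambda .$$

### 3.1 The Least MSE

**Theorem 3.1 (Least MSE over all couplings).** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ there is $C=C(V,\varepsilon)$ such that, for all $m\ge16$ and $d\ge1$,*
$$\frac{k^{-(2+\varepsilon)k}}{C\,m}\ \le\ \mathcal R^*(m,d)\ \le\ \frac{C\,k^{-ck}}{m}.$$

In low dimension the constant $2$ in the lower bound is attained.

**Theorem 3.2 (Sharp superpolynomial rate).** *Let $m\to\infty$ with $d=O(\log m)$, or more generally with $\log(1+d/L)=o(\log\log L)$. Then*
$$\mathcal R^*(m,d)=m^{-(2+o(1))\frac{\log\log m}{\log\log\log m}}.$$

Since $k^k=m^{(\log L-\log\lambda)/\lambda}$, Theorem 3.1 locates two thresholds in the dimension.

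**Corollary 3.3 (Two thresholds).** *Let $d=d(m)$ and $m\to\infty$.*

1. *$\mathcal R^*$ decays faster than every power of $m$ if and only if $d\le(\log m)^{1+o(1)}$.*
2. *$\mathcal R^*=O(m^{-1-\delta})$ for some $\delta>0$ if and only if $d\le(\log m)^{O(1)}$.*

### 3.2 Optimal Couplings vs SimRFs

Independence of the norms alone rules out these rates.

**Theorem 3.4 (Geometrical coupling keeps the Monte Carlo rate).** *Every geometrical coupling has $\mathcal R\ge V^4/(2dm)$. For fixed $d\ge2$ and $m\to\infty$, the least risk of a weight-independent coupling is $(\Sigma+o(1))/m$, where*
$$\Sigma=\sup_{|v|\le V}\mathbb E_u\operatorname{Var}_r f_v(ru),$$
*with $r\sim\chi_d$ and $u$ uniform on the unit sphere.*

The first statement covers orthogonal features, SimRFs and SimRFs+. For a single block the situation is different: both independence assumptions of Reid et al. can be dropped at vanishing cost.

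**Theorem 3.5 (One simplex block is nearly optimal among all couplings).** *For $m=d\to\infty$, both $\mathcal R^*(d,d)$ and the risk of SimRFs equal*
$$\frac{e^{V^2}-1-V^2-V^4/2}{d}+O(d^{-2}).$$

## 4. From Couplings to Designs: the Theory

Let $H_\alpha$ be the orthonormal Hermite polynomials for $\gamma$, and let $\|\cdot\|_q$ denote the $L^q$ norm. Given a degree $n$, set
$$P=(H_\alpha)_{1\le|\alpha|\le n}:\mathbb R^d\to\mathbb R^N,\qquad N=\binom{d+n}{n}-1,\qquad M=3^nN .$$
The degree-$j$ Hermite component of $f_v$ has squared norm $|v|^{2j}/j!$. For $|v|\le V$ we can therefore write
$$f_v=1+c_v\cdot P+r_v,\qquad |c_v|^2\le e^{V^2},\qquad \|r_v\|_2^2\le T_n:=\sum_{j>n}\frac{V^{2j}}{j!}=e^{-n\log n+O(n)}.\tag{1}$$

**Definition 4.1.** A tuple $(w_1,\dots,w_m)$ is an *$n$-design* if $\sum_iP(w_i)=0$. Equivalently, it averages every polynomial of degree at most $n$ to its Gaussian mean. Repeated points are allowed.

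For $n\ge2$ a design satisfies $\sum_i|w_i|^2=md$. A Gaussian vector is unbounded, so no coupling is a design almost surely. The failure probability can nevertheless be made very small.

**Theorem 4.2 (Couplings that are designs).** *There is an absolute constant $A$ such that the following holds. If $n\ge2$, $q\ge2$ and*
$$m^{1-1/q}\ge M^A\,q^{1+n/2},\tag{2}$$
*then some coupling of $m$ vectors is an $n$-design with probability at least $1-me^{-nq/2}$.*

**Corollary 4.3 (MSE of design couplings).** *Under the same hypotheses,*
$$\mathcal R^*(m,d)\le T_n+4e^{3V^2}\sqrt m\,e^{-nq/4}.$$

*Proof.* On the design event, $\Delta(v)=\frac1m\sum_i r_v(w_i)$. This average has second moment at most $T_n$ by Jensen's inequality. On the complementary event, apply Cauchy–Schwarz with $\|\Delta(v)\|_4\le\|f_v-1\|_4\le2e^{3V^2/2}$. ∎

When $d$ is large, the gain $k^k$ is smaller than $m$. We then need a construction that retains the factor $1/m$.

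**Lemma 4.4 (Halving).** *For all $m,d,n\ge1$,*
$$\mathcal R^*(m,d)\le\frac{200}{m}\Big(T_n+\frac{e^{V^2}M}{\sqrt m}\Big).$$

The two terms inside $\lambda$ correspond to two obstructions. The first is that a Gaussian vector is occasionally too long for the others to compensate.

**Lemma 4.5 (Outlier bound).** *For all $m,d$ and every integer $h\ge1$,*
$$\mathcal R^*(m,d)\ge C_V^{-h}\,h^{-2h}\exp\big(-h(2m)^{1/h}\big)-\frac1{(3h)!}.$$

The second is that in high dimension there are too many moments to match.

**Lemma 4.6 (Dimension bound).** *If $d\ge2V^2$ and the integer $h\ge1$ satisfies $(d/(2h))^h\ge2m$, then*
$$\mathcal R^*(m,d)\ge\frac{(V/2)^{4h}}{2m\,(2h)!}-\Big(\frac2e\Big)^d .$$

### 4.1 Extension to Fourier Features

With $z=x-y$, random Fourier features have error $\frac1m\sum_i\cos(w_i\cdot z)-e^{-|z|^2/2}$.

**Theorem 4.7 (Sharp rate for Fourier features).** *Theorem 3.2 also holds when the risk is the supremum over $|z|\le V$ of the second moment of this error.*

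### 4.2 Implementation

The coupling in Theorem 4.2 does not depend on the data or on $V$. It is obtained by duality, and we have no efficient sampler for it. Each step of the halving construction runs in polynomial time. We have not optimised constants, and we report no experiments.

## 5. Conclusion

We have determined how far coupling can reduce the MSE of positive random features. SimRFs are nearly optimal for one block. With many features, dependence between the norms permits superpolynomial convergence, and this happens exactly when $d\le(\log m)^{1+o(1)}$. Two problems remain: to close the gap between $c$ and $2$ outside the range of Theorem 3.2, and to sample a superpolynomially accurate coupling efficiently.

## A. Supplementary Proofs

### A.1 Proof of Theorem 4.2 (Couplings That Are Designs)

We first build small blocks of points with prescribed moments. We use them to find, for each test function, one design on which that function has a small average. Duality then gives a random design with nearly Gaussian marginals.

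We use four standard inequalities, in which $C$ is an absolute constant.

- **Hypercontractivity** (Janson, 1997, Ch. 5). If $\deg p\le n$ and $q\ge2$, then $\|p\|_q\le(q-1)^{n/2}\|p\|_2$. Hölder's inequality then gives $\|p\|_2\le3^n\|p\|_1$.
- **Carbery–Wright** (2001). If $\deg p\le n$ and $p\neq0$, then $\gamma(|p|\le\tau)\le Cn(\tau/\|p\|_2)^{1/n}$.
- **Van der Corput** (Stein, 1993, Ch. VIII). If $p'$ is monotone and $|p'|\ge\tau$ on a bounded interval $I$, then $|\int_Ie^{isp}|\le3/(s\tau)$ for $s>0$.
- **Rosenthal** (Johnson et al., 1985). For i.i.d. centred $X_i$ and $q\ge2$, we have $\|\sum_{i\le m}X_i\|_q\le Cq(\sqrt m\|X_1\|_2+m^{1/q}\|X_1\|_q)$.

Note that $M\ge\max(3,n,d,N)$. Let $\varphi(t)=\int e^{it\cdot P}d\gamma$ for $t\in\mathbb R^N$.

**Lemma A.1 (Fourier decay).** *For an absolute constant $a$ and all $t\ne0$,*
$$|\varphi(t)|\le\exp\big(-M^{-a}\min(|t|^2,1)\big),\qquad|\varphi(t)|\le M^a|t|^{-1/(2n)}.$$

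*Proof.* Write $t\cdot P=sp$, where $s=|t|$ and $p$ has variance $1$. By the Gaussian Poincaré inequality, some partial derivative $p'=\partial_jp$ has $\|p'\|_2\ge d^{-1/2}$.

Fix a line parallel to the $j$th axis. Up to finitely many points, the set $\{|p'|\ge\tau\}$ on this line is a union of at most $3n$ intervals on which $p'$ is monotone. The one-dimensional Gaussian density is less than $1$ and its superlevel sets are bounded intervals, so van der Corput's bound also holds with this density as a weight. Integrating over the lines gives
$$|\varphi(t)|\le\gamma(|p'|<\tau)+\frac{9n}{s\tau}.\tag{3}$$
For $s\ge1$, taking $\tau=s^{-1/2}$ and applying Carbery–Wright proves the second claim. For $s<1$ that claim is trivial.

Now take $\tau=1/(2\sqrt d)$. Paley–Zygmund and hypercontractivity give
$$\gamma(|p'|\ge\tau)\ge\tfrac9{16}\,9^{-(n-1)}\ge2\cdot9^{-n}.$$
By (3), $|\varphi(t)|\le1-9^{-n}$ whenever $s\ge B:=18n\sqrt d\,9^n$.

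Every characteristic function satisfies $1-|\varphi(2t)|^2\le4(1-|\varphi(t)|^2)$. For $s<B$, double $t$ until its norm lies in $[B,2B)$. This gives $1-|\varphi(t)|^2\ge9^{-n}s^2/(4B^2)$, and the first claim follows. ∎

**Lemma A.2 (Local limit theorem).** *There is an absolute integer $A_0\ge4$ such that the following holds for $b\ge M^{A_0}$. If $w_1,\dots,w_b\sim\gamma$ are independent, then $\sum_iP(w_i)$ has a density $\rho_b$, and*
$$\sup_y\big|(2\pi b)^{N/2}\rho_b(y)-e^{-|y|^2/(2b)}\big|\le\tfrac1{10}.$$

*Proof.* By Fourier inversion it suffices to show that
$$\int\big|\varphi(t/\sqrt b)^b-e^{-|t|^2/2}\big|\,dt\le\tfrac1{10}(2\pi)^{N/2}.\tag{4}$$
The vector $P$ is centred, has identity covariance, and satisfies $\mathbb E|u\cdot P|^3\le3^n|u|^3$. For $|u|\le1$, Taylor's theorem therefore gives $\varphi(u)=e^{-|u|^2/2}(1+\zeta)$ with $|\zeta|\le2M|u|^3$. So the region $|t|\le b^{1/8}$ contributes at most $(e^{2Mb^{-1/8}}-1)(2\pi)^{N/2}$ to (4).

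On $|t|>b^{1/8}$, the Gaussian term contributes at most $Nb^{-1/4}(2\pi)^{N/2}$ by Markov's inequality. For the other term put $b_0=2n(N+1)$. The unit ball has volume less than $6$ in every dimension, so the second bound of Lemma A.1 gives $\int|\varphi|^{b_0}\le6(N+1)M^{ab_0}$. Apply the first bound to the remaining $b-b_0\ge b/2$ factors. The contribution is at most
$$6(N+1)M^{ab_0}\,b^{N/2}\exp\big(-\tfrac12M^{-a}b^{1/4}\big).$$
Since $n,N\le M\le b^{1/A_0}$ and $b\ge3^{A_0}$, these three bounds give (4) when $A_0$ is a large enough absolute constant. ∎

From now on, $b=M^{A_0}+1$.

**Lemma A.3 (Correcting block).** *Let $y\in\mathbb R^N$ with $|y|\le1$, and let $g\in L^1(\gamma)$ be continuous. There are points $u_1,\dots,u_b$ with*
$$\sum_iP(u_i)=y,\qquad\sum_i|g(u_i)|\le2b\|g\|_1.$$

*Proof.* Condition $b$ independent Gaussian vectors on the event $|\sum_iP(w_i)-y|\le\epsilon$, where $0<\epsilon\le1$. By Lemma A.2, the conditional density of each $w_i$ with respect to $\gamma$ is at most
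$$\frac{\sup\rho_{b-1}}{\inf_{|y'|\le2}\rho_b(y')}\le\frac{1.1}{0.8}\Big(\frac b{b-1}\Big)^{N/2}\le2.$$
The conditional laws are therefore tight. Any weak limit point as $\epsilon\to0$ is supported on $\{\sum_iP(w_i)=y\}$ and has marginals at most $2\gamma$. Under this limit, $\sum_i|g(w_i)|$ has mean at most $2b\|g\|_1$. Choose an outcome that does not exceed the mean. ∎

**Lemma A.4 (One test function).** *Assume (2) with $A$ large enough, and put $\delta=e^{-nq}$. For every continuous $\psi$ with $|\psi|\le1$ there is an $n$-design of size $m$ with*
$$\frac1m\sum_i\psi(w_i)\le\int\psi\,d\gamma+2\sqrt\delta .$$

*Proof.* Let $p$ be a best $L^1(\gamma)$ approximation to $\psi$ among polynomials of degree at most $n$. Put
$$g=\psi-p,\qquad D=\|g\|_1,\qquad g_0=\int g\,d\gamma.$$
Since $\|p\|_1\le2$, we have $\|g\|_2\le3^{n+1}$.

By Hahn–Banach there is a function $\omega$ with $|\omega|\le1$ that is orthogonal to all polynomials of degree at most $n$ and satisfies $\int\omega g\,d\gamma=D$. Hence $\nu=(1-\omega)\gamma$ is a probability measure with
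$$\nu\le2\gamma,\qquad\int P\,d\nu=0,\qquad\int g\,d\nu=g_0-D.$$

Let $J=\lfloor m/(4b)\rfloor$ and $m_1=m-Jb$. For large $A$ we have $m\ge4b$, so $J\ge m/(8b)$ and $m_1\ge3Jb$. Draw $w_1,\dots,w_{m_1}$ independently from $\nu$, and put $S=\sum_{i\le m_1}P(w_i)$. Apply Rosenthal's inequality and hypercontractivity to each coordinate of $S$, then Minkowski's inequality:
$$\big\||S|\big\|_q\le C'q\sqrt N\big(\sqrt m+m^{1/q}q^{n/2}\big).$$
As $n\ge2$, condition (2) gives both $q\sqrt m\le mM^{-A/2}$ and $m^{1/q}q^{1+n/2}\le mM^{-A}$. Choose the absolute constant $A$ so that $M^{A/2}\ge16C'be^n\sqrt N$. Then $\||S|\|_q\le e^{-n}J$, and so $\Pr(|S|>J)\le\delta<1/2$.

The average $\bar g=m_1^{-1}\sum_{i\le m_1}g(w_i)$ has mean $g_0-D$. Its variance is at most $2\cdot9^{n+1}/m_1$, which is at most $1$ because $m_1\ge3\cdot81^n$. By Cauchy–Schwarz,
$$\mathbb E\big[\bar g\ \big|\ |S|\le J\big]\le g_0-D+2\sqrt\delta.$$
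Fix an outcome with $|S|\le J$ for which $\bar g$ is at most this bound.

Append $J$ copies of the block from Lemma A.3 with $y=-S/J$. The result is an $n$-design of size $m$, so it integrates $p$ exactly. Using $|g_0|\le D$,
$$\sum_{i\le m}\Big(\psi(w_i)-\int\psi\,d\gamma\Big)=\sum_{i\le m}\big(g(w_i)-g_0\big)\le m_1\big(2\sqrt\delta-D\big)+3JbD\le2m\sqrt\delta.\qquad∎$$

We can now prove the theorem. The set of $n$-designs of size $m$ is closed and nonempty. It is also bounded, since $n\ge2$. Let $\mathcal C$ be the set of mean empirical measures of random designs. This set is convex and weak-* compact in $C_0(\mathbb R^d)^*$. Let $\psi$ range over the unit ball of $C_0(\mathbb R^d)$. Sion's minimax theorem and Lemma A.4 give
$$\min_{\mu\in\mathcal C}\sup_\psi\int\psi\,d(\mu-\gamma)=\sup_\psi\min_{\mu\in\mathcal C}\int\psi\,d(\mu-\gamma)\le2\sqrt\delta.$$

Take a random design $(u_i)$ that realises the minimiser $\mu$, and permute its points uniformly. Each $u_i$ then has law $\mu$, which is within total variation distance $\sqrt\delta$ of $\gamma$. Apply to each $u_i$ the Markov kernel of a maximal coupling from $\mu$ to $\gamma$. The resulting $w_i$ have law exactly $\gamma$, and $\Pr(w_i\ne u_i)\le\sqrt\delta$. A union bound completes the proof. ∎

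### A.2 Proof of Lemma 4.4 (Halving)

We use Theorem 1.3 of Bansal et al. (2018). Given vectors $X_i$ of norm at most $1$, their algorithm outputs random signs $\epsilon_i$ for which $\sum_i\epsilon_iX_i$ is $\sqrt{40}$-subgaussian. In particular,
$$\mathbb E\Big(\sum_i\epsilon_i\,\theta\cdot X_i\Big)^2\le40|\theta|^2\quad\text{for all }\theta.\tag{5}$$
Multiplying all signs by one independent fair sign preserves (5) and makes each $\epsilon_i$ fair.

Given a coupling of size $2s$, put
$$Y_i=P(w_i)-P(w_{s+i}),\qquad \xi=\max_{i\le s}|Y_i|,\qquad X_i=(e_i,Y_i/\xi)/\sqrt2\in\mathbb R^{s+N},$$
with the convention $0/0=0$. Draw the signs, and keep $w_i$ if $\epsilon_i=1$ and $w_{s+i}$ otherwise. The result is a coupling of size $s$. Its error differs from the previous error by
$$\frac1{2s}\sum_{i\le s}\epsilon_i\big(f_v(w_i)-f_v(w_{s+i})\big).$$
This increment has conditional mean zero, so its second moment adds to the MSE.

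By (1), the $i$th difference equals $\theta\cdot X_i$, where
$$\theta=\sqrt2\,\big((r_v(w_i)-r_v(w_{s+i}))_{i\le s},\ \xi c_v\big).$$
Hypercontractivity gives $\mathbb E\xi^2\le4\sqrt{2s}\,\||P|\|_4^2\le4\sqrt{2s}\,M$. By (5), the MSE increases by at most
$$\frac{80\,T_n}{s}+\frac{80\sqrt2\,e^{V^2}M}{s^{3/2}}.$$
Start from $2^jm$ independent vectors and halve $j$ times. Sum the increments over $s=m,2m,4m,\dots$ and let $j\to\infty$. ∎

### A.3 Proof of Lemma 4.5 (Outlier Bound)

Fix a coupling with risk $\mathcal R$ and a unit vector $\theta$. Put $X_i=w_i\cdot\theta$. With $\mathrm{He}_j$ the monic Hermite polynomials,
$$\Delta(t\theta)=\sum_{j\ge1}a_jt^j,\qquad a_j=\frac1{m\,j!}\sum_i\mathrm{He}_j(X_i),\qquad\|a_j\|_2\le\frac1{\sqrt{j!}}.$$

**Small risk forces small coefficients.** For $|t|\le V$, the truncation of this series at degree $3h$ has $L^2$ norm at most $\sqrt{\mathcal R}+C_V^h/\sqrt{(3h)!}$. By Bernstein's lemma, a polynomial of degree $3h$ bounded by $1$ on $[-V,V]$ is bounded by $(1+\sqrt2)^{3h}$ on the complex disc of radius $V$. Cauchy's estimate then bounds its coefficients. Apply this to the inner product of the truncation with an arbitrary unit vector of $L^2$. After enlarging $C_V$,
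$$\|a_j\|_2^2\le C_V^h\Big(\mathcal R+\frac1{(3h)!}\Big)\qquad(j\le2h).\tag{6}$$

**An outlier forces a large coefficient.** Let $R=\sqrt h\,(2m)^{1/(2h)}$. We have $\mathbb EX_1^{2h}=(2h-1)!!\le h^h$. So on the event $|X_1|\ge R$,
$$Z:=\frac1m\sum_iX_i^{2h}-\mathbb EX_1^{2h}\ge h^h.$$
This event has probability at least $\sqrt{2/\pi}\,e^{-(R+1)^2/2}\ge e^{-R^2-2}$.

Expanding $x^{2h}$ in orthonormal Hermite polynomials gives $Z=\sum_j\beta_j\sqrt{j!}\,a_j$. The sum runs over even $j\in[2,2h]$, and $\sum_j\beta_j^2\le(4h-1)!!\le(2h)^{2h}$. By Cauchy–Schwarz,
$$h^{2h}e^{-R^2-2}\le\mathbb EZ^2\le(2h)^{2h}\,h\,(2h)!\max_{j\le2h,\ j\text{ even}}\|a_j\|_2^2.$$
Combine this with (6) and $(2h)!\le(2h)^{2h}$. ∎

### A.4 Proof of Lemma 4.6 (Dimension Bound)

Fix a coupling, and draw $v\sim\mathcal N(0,\tau I_d)$ independently of it, with $\tau=V^2/(4d)\le1/8$. For each fixed $v$ we have $\mathbb E\Delta(v)^2\le e^{|v|^2}$. With $G\sim\gamma$, it follows that
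$$\mathbb E_v\mathbb E\,\Delta(v)^2\le\mathcal R+\mathbb E\big[e^{|G|^2/8};|G|^2>4d\big]\le\mathcal R+e^{-d}\,\mathbb Ee^{3|G|^2/8}=\mathcal R+(2/e)^d.\tag{7}$$

Put $\kappa=\tau/(1+2\tau)$ and $\alpha(w)=(1+2\tau)^{-d/4}e^{\kappa|w|^2/2}$. A Gaussian integral gives
$$\mathbb E_vf_v(w)f_v(w')=\alpha(w)\alpha(w')e^{\kappa w\cdot w'}.$$
Let $\Phi_j(w)=\alpha(w)w^{\otimes j}$. Expanding the exponential,
$$\mathbb E_v\mathbb E\,\Delta(v)^2=\sum_{j\ge0}\frac{\kappa^j}{j!}\Big(\mathbb E\Big|\frac1m\sum_i\Phi_j(w_i)\Big|^2-|\mathbb E\Phi_j(G)|^2\Big).$$
Each bracket is a variance, so we may keep only the term $j=2h$. In that term all inner products $\Phi_{2h}(w_i)\cdot\Phi_{2h}(w_l)$ are nonnegative. Dropping those with $i\ne l$, the bracket is at least
$$\frac1m\,\mathbb E\,\alpha(G)^2|G|^{4h}-\mathbb E\,\alpha(G)\alpha(G')(G\cdot G')^{2h},$$
where $G'$ is an independent copy of $G$.

The measure $\alpha^2\gamma$ equals $\mathcal N(0,(1+2\tau)I_d)$, so the first expectation is at least $(1+2\tau)^{2h}d^{2h}$. The measure $\alpha\gamma$ has mass at most $1$. It is proportional to a centred Gaussian whose coordinates have variance $(1-\kappa)^{-1}\le1+2\tau$. The hypothesis implies $2h\le d$, so the second expectation is at most
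$$(1+2\tau)^{2h}(2h-1)!!\,(d+2h)^h\le(1+2\tau)^{2h}(2hd)^h.$$
Therefore
$$\mathbb E_v\mathbb E\,\Delta(v)^2\ge\frac{(\tau d)^{2h}}{(2h)!}\Big(\frac1m-\Big(\frac{2h}d\Big)^h\Big)\ge\frac{(V/2)^{4h}}{2m\,(2h)!}.$$
Combine this with (7). ∎

### A.5 Proof of Theorem 3.1 (Least MSE over All Couplings)

**Lower bound.** For bounded $m$, Lemma 4.5 with a large fixed $h$ gives a positive lower bound independent of $d$. We may therefore assume that $m$ is large. Terms $o(1)$ refer to $m\to\infty$ and are uniform in $d$.

*Case $d<L\log L$.* Here $\lambda=\log\log L+O(1)$. Take $h=\lceil(1+\varepsilon/3)L/\log\log L\rceil$. Then
$$(2m)^{1/h}\le2(\log L)^{1/(1+\varepsilon/3)}=o(\log h).$$
Lemma 4.5 gives
$$\mathcal R^*\ge h^{-(2+o(1))h}\ge k^{-(2+\varepsilon)k}.\tag{8}$$

*Case $d\ge L\log L$.* Here $\log(d/(2L))\ge\lambda-\log4$. Take $h=\lceil\log(2m)/\log(d/(2L))\rceil$, so that $h\le(1+o(1))k+1=o(L)$. Then $(d/(2h))^h\ge(d/(2L))^h\ge2m$, and Lemma 4.6 applies. Its main term is $e^{-o(L\log L)}$, whereas $(2/e)^d\le e^{-0.3L\log L}$. Hence
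$$m\mathcal R^*\ge e^{-2h\log h-O(h)}\ge C^{-1}k^{-(2+\varepsilon)k}.$$

**Upper bound.** Independent sampling handles bounded $k$. Now let $k\to\infty$, which forces $m\to\infty$ and $\lambda\to\infty$. Put
$$c_1=\frac1{4A+2},\qquad\eta=\frac{c_1}4,\qquad c_2=\frac1{4+2/\eta}.$$
For $n\le L$ we have
$$M\le\big(3e(1+d/n)\big)^n\le\big(3e\,(L/n)(1+d/L)\big)^n.\tag{9}$$

*Case $\lambda\le\eta\log L$.* Take $n=\lfloor c_1k\rfloor$ and $q=8\log L\le8e^\lambda$. Since $L/n=O(\lambda)$ and $1+d/L\le e^\lambda$, inequality (9) gives $M\le e^{2n\lambda}$ for large $k$. Also $q^{1+n/2}\le e^{n\lambda}$. Thus
$$M^Aq^{1+n/2}\le e^{(2A+1)c_1L}=\sqrt m,$$
so (2) holds. Corollary 4.3 gives
$$m\mathcal R^*\le mT_n+4e^{3V^2}m^{3/2}L^{-2n}\le m^{3/2}k^{-(c_1-o(1))k}.$$
In this case $\log k\sim\log L$, so $L=k\lambda\le(\eta+o(1))k\log k$. It follows that $m\mathcal R^*\le k^{-c_1k/2}$ for large $k$.

*Case $\lambda>\eta\log L$.* Take $n=\lfloor c_2k\rfloor$. For large $k$ we have $3(d+n)\le6Le^\lambda\le e^{(2+1/\eta)\lambda}$. Hence $M\,n!\le(3(d+n))^n\le\sqrt m$. Lemma 4.4 gives
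$$m\mathcal R^*\le200\big(T_n+e^{V^2}/n!\big)=k^{-(c_2-o(1))k}.$$

The theorem follows with $c=\min(c_1,c_2)/2$. ∎

### A.6 Proof of Theorems 3.2 and 4.7 (Sharp Superpolynomial Rate)

The hypothesis gives $d<L\log L$ for large $m$. Hence $\lambda\sim\log\log L$ and $k\log k\sim L\log L/\log\log L$. The lower bound is (8).

For the upper bound, fix $\varepsilon\in(0,1)$ and take $n=\lfloor(2-\varepsilon)k\rfloor$ and $q=8\log L$. By (9) and the hypothesis on $d$,
$$\log M=o(n\lambda)=o(L),\qquad(1+n/2)\log q=(1-\varepsilon/2+o(1))L.$$
Since $q\to\infty$, condition (2) holds for large $m$. We have $L=o(n\log L)$, so Corollary 4.3 gives
$$\mathcal R^*\le T_n+4e^{3V^2}\sqrt m\,L^{-2n}=k^{-(2-\varepsilon+o(1))k}.$$
Letting $\varepsilon\to0$ proves Theorem 3.2.

For Fourier features, use
$$e^{t^2/2}\cos(tx)=\sum_{j\text{ even}}(-1)^{j/2}\,\mathrm{He}_j(x)\,\frac{t^j}{j!}.$$
The Hermite tail of $\cos(w\cdot z)$ is thus at most $T_n$. The error is bounded by $2$, so Corollary 4.3 still holds. The error at $z=t\theta$, multiplied by $e^{t^2/2}$, equals $\sum_{j\ge2\text{ even}}(-1)^{j/2}a_jt^j$. So (6) holds for even $j$, and these are the only indices used in Lemma 4.5. Both bounds therefore carry over. ∎

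### A.7 Proof of Theorem 3.4 (Geometrical Coupling Keeps the Monte Carlo Rate)

Let $\bar f$ be the average of $f_v$ over the sphere $|v|=V$. It depends only on $|w|$. For a geometrical coupling, Jensen's inequality and independence of the norms give
$$\mathcal R\ge\mathbb E\Big(\frac1m\sum_i\bar f(w_i)-1\Big)^2=\frac{\operatorname{Var}\bar f}{m}.$$
Since $f_v\gamma=\mathcal N(v,I_d)$, we have $\operatorname{Cov}(\bar f,|w|^2)=V^2$. Also $\operatorname{Var}|w|^2=2d$. Cauchy–Schwarz gives $\operatorname{Var}\bar f\ge V^4/(2d)$.

For a weight-independent coupling, conditioning on the directions $u_i$ gives
$$\mathbb E\Delta(v)^2=\frac1m\mathbb E_u\operatorname{Var}_rf_v(ru)+\mathbb E\Big(\frac1m\sum_i\mathbb E_rf_v(ru_i)-1\Big)^2.$$
Hence $\mathcal R\ge\Sigma/m$.

Bondarenko et al. (2013) show that, for every $m\ge C_dn^{d-1}$, there are $m$ points on the unit sphere of $\mathbb R^d$ that average all polynomials of degree at most $n$ exactly. Let the directions be a uniform random rotation of such a set, with $n$ of order $m^{1/(d-1)}$. The polynomial part of (1) then cancels in the last term. That term is at most $T_n=o(1/m)$. ∎

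### A.8 Proof of Theorem 3.5 (One Simplex Block Is Nearly Optimal)

Fix $0<\sigma\le V^2$ and put $a=\sigma/(2d)$. All error terms below are uniform in $\sigma$, for $d$ large in terms of $V$. Write $s_i=|w_i|^2$ and $g_{ij}=w_i\cdot w_j$. As in Reid et al. (2023), the average $Q$ of $\mathbb E\Delta(v)^2$ over $|v|^2=\sigma$ satisfies
$$1+Q=\frac{e^{-\sigma}}{m^2}\sum_{i,j}\mathbb EF(s_i+s_j+2g_{ij}),\qquad F(s)=\sum_{l\ge0}\frac{(as)^l}{l!}\prod_{r=0}^{l-1}\frac1{1+2r/d}.\tag{10}$$
The product lies in $[1-l^2/d,\,1]$, so
$$F^{(j)}(s)=a^j\big(e^{as}+O(e^{2as}/d)\big)\qquad(0\le j\le3).\tag{11}$$
For independent $S,S'\sim\chi_d^2$, termwise integration gives
$$\mathbb EF(2tS)=e^{t\sigma},\qquad F_0:=\mathbb EF(S+S')=\sum_l\frac{\sigma^l}{l!}\prod_{r=0}^{l-1}\frac{d+r}{d+2r}=e^\sigma\Big(1-\frac{\sigma^2}{2d}\Big)+O(d^{-2}).\tag{12}$$

**Lower bound.** Let $H=F^{(j)}$ with $j\in\{0,1\}$. The function $H(s+t)H(2d)-H(s+d)H(t+d)$ vanishes when $s=d$ or $t=d$. In its mixed second derivative, the leading terms from (11) cancel. Integrating that derivative and using $H(2d)\ge a^j$ gives
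$$H(s+t)=\frac{H(s+d)H(t+d)}{H(2d)}+O\big(d^{-3-j}|s-d|\,|t-d|\,e^{2a(s+t)}\big).\tag{13}$$
Take any joint law of $(s,t)$ with $\chi_d^2$ marginals. By Cauchy–Schwarz, the error for $j=0$ has mean $O(d^{-2})$. So does the error for $j=1$ after multiplication by $\sqrt{st}$. Therefore
$$\frac1{m^2}\sum_{i,j}\mathbb EF(s_i+s_j)\ge\frac{(\mathbb EF(S+d))^2}{F(2d)}-O(d^{-2})=F_0-O(d^{-2}),$$
$$\frac1{m^2}\sum_{i,j}\mathbb E\,F'(s_i+s_j)g_{ij}=\frac{\mathbb E\big|\sum_iF'(s_i+d)w_i\big|^2}{m^2F'(2d)}+O(d^{-2})\ge-O(d^{-2}).$$

By convexity, each term of (10) with $i\ne j$ is at least $F(s_i+s_j)+2g_{ij}F'(s_i+s_j)$. By (12), each diagonal term exceeds this expression in expectation by
$$\mathbb E\big[F(4S)-F(2S)-2SF'(2S)\big]=e^{2\sigma}-e^\sigma-\sigma e^\sigma.$$
Hence every coupling satisfies
$$Q\ge\frac{e^\sigma-1-\sigma}m-\frac{\sigma^2}{2d}-O(d^{-2}).$$
Take $m=d$ and $\sigma=V^2$.

**SimRFs.** Their law is rotation invariant, so $\mathbb E\Delta(v)^2=Q$. For $i\ne j$ the norms are independent and $g_{ij}=-\sqrt{s_is_j}/(d-1)$. Taylor's theorem and (11) give
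$$\mathbb EF(s_i+s_j+2g_{ij})=F_0-\frac{2a}{d-1}\big(\mathbb E\sqrt S\,e^{aS}\big)^2+O(d^{-2})=F_0-\frac{\sigma e^\sigma}d+O(d^{-2}).$$
The diagonal terms of (10) equal $e^{2\sigma}$. Substituting,
$$Q=\frac{e^\sigma-1-\sigma-\sigma^2/2}{d}+O(d^{-2}).$$
The main term increases with $\sigma$, so its maximum is at $\sigma=V^2$. This matches the lower bound. ∎
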